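# Sharp Thresholds for Computing Stationary Densities of Logit Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The look-ahead estimator converges at rate $\sqrt n$ in every dimension, but the sample size it needs can grow exponentially with the dimension. We determine when this growth can be avoided for binary agents who update simultaneously by a logit rule, with a possibly asymmetric interaction matrix $J$. If the entrywise absolute value $|J|$ has spectral norm at most $1/2$, a product of look-ahead estimators computes the stationary density at any point, to any relative accuracy, in polynomial time. For every larger bound the problem is NP-hard, even for nonnegative $J$ and for chains that are exactly stationary after a bounded number of steps. When individual links are sufficiently weak, the corresponding threshold for the norm of $J$ itself is $\sqrt2-1$.

## 1 Introduction

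Many Markov models are easy to simulate and yet have stationary densities with no usable formula. Values of these densities are needed for likelihoods, for forecasts and for probabilities of rare configurations. A standard way to obtain them is to average the transition density along a simulated path. This is the look-ahead estimator of Henderson and Glynn (2001); see also Gelfand and Smith (1990).

Braun, Li and Stachurski (2011) extended the estimator to any variable that has a conditional density given the state. Under $V$-uniform ergodicity and a moment condition, they showed that its $L_2$ error is $O_P(n^{-1/2})$ in every dimension. The constant, however, can be exponential in the dimension. This leaves open whether a stationary density can be computed at polynomial cost, and whether ease of simulation is enough to guarantee it.

When the density is known up to a constant, sharp answers exist. Examples are Weitz (2006) and Sly (2010) for the hard-core model, and Eldan, Koehler and Zeitouni (2022) and Galanis, Kalavasis and Kandiros (2024) for Ising models. Non-reversible chains usually offer no such formula. General algorithms for them have costs that are powers of the number of states, or of the reciprocal of the probability sought (Banerjee and Lofgren, 2015; Cohen et al., 2016). For black-box chains such costs are unavoidable (Bressan, Peserico and Pretto, 2018).

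For structured models, two extremes are understood. Approximate inference in unrestricted Bayesian networks is NP-hard (Dagum and Luby, 1993). For sufficiently weak interactions, histories of the chain form a high-temperature Gibbs field (Lebowitz, Maes and Speer, 1990), to which standard sampling methods apply. We know of no earlier result that locates the boundary.

In this paper we locate it for logit dynamics on a directed network, a basic model of neural activity and of social interaction (Little, 1974; Blume, 1993; Brock and Durlauf, 2001). Specifically, we:

1. give a sequential look-ahead estimator whose cost is polynomial when $\|\,|J|\,\|\le 1/2$, and also when $\|J\|$ is bounded below $\sqrt2-1$ and individual links are sufficiently weak; and
2. prove that, unless NP = RP, no method can improve either constant for evaluation at a specified point.

The first result also covers the likelihood of a noisy or incomplete panel drawn from the stationary process. For comparison, the chain mixes in $O(\log d)$ steps whenever $\|\,|J|\,\|$ is bounded below $1$, where $d$ is the number of agents. For symmetric $J$ the density is tractable in that whole range. Dropping reversibility therefore cuts this range exactly in half.

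## 2 Definitions

The state space is $\mathbb X=\{-1,1\}^d$. A *logit network* consists of a real $d\times d$ matrix $J$ and a vector of intercepts $h\in\mathbb R^d$. Its transition density is

$$
P(x,x')=\prod_{i=1}^d\frac{\exp\{x_i'\theta_i(x)\}}{2\cosh\theta_i(x)},\qquad \theta(x):=h+Jx. \tag{1}
$$

We call $\theta_i$ the *input* of agent $i$. Since $P$ is positive, it has a unique stationary density $\phi$ with respect to counting measure.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The matrix $|J|$ has entries $|J_{ij}|$, and $\delta(J):=\max_{ij}|J_{ij}|$. Every row and column of $J$ has norm at most $\|J\|$, and $\|J\|\le\|\,|J|\,\|$.

Suppose the stationary process is observed for $\ell$ periods. Given the path, the observations $Y_{si}$ are independent, with arbitrary known densities $q_{si}(\cdot\mid X_{s,i})$. The target is their joint density

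$$
\psi(y):=\mathbf E\prod_{s=1}^{\ell}\prod_{i=1}^d q_{si}(y_{si}\mid X_{s,i}),\qquad X_0\sim\phi. \tag{2}
$$

If $\ell=1$ and the state is observed exactly, then $\psi=\phi$. If some $q_{si}(y_{si}\mid\cdot)$ vanishes identically then $\psi(y)=0$, and we exclude this trivial case.

A *history law* with horizon $T$ is a distribution of the form

$$
\nu(x_0,\dots,x_T)\propto\prod_{t=1}^TP(x_{t-1},x_t)\prod_{t=0}^T\prod_{i=1}^dw_{ti}(x_{t,i}), \tag{3}
$$

where each $w_{ti}:\{-1,1\}\to[0,\infty)$ is not identically zero. The coordinate $(t,i)$ is *free* if both values of $w_{ti}$ are positive.

The *cost* of an estimator counts arithmetic operations, comparisons, uniform random draws, and evaluations of $\exp$ and of the $q_{si}$. The hardness results use the usual Turing model, with parameters from a fixed finite set of rationals.

## 3 Methodology

Fix a starting state $x_0$ and a burn-in $T_1$, and place the observations at dates $T_1+1,\dots,T_1+\ell$. Let $\tilde\psi(y)$ be their joint density. Order the pairs $(s,i)$ lexicographically. Let $\nu_{si}$ be the law of $(X_0,\dots,X_{T_1+s})$ given $X_0=x_0$ and the observations that precede $(s,i)$. This is a history law.

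The density of a single observation, given that its agent has input $\theta$, is

$$
Q_{si}(\theta):=\frac{q_{si}(y_{si}\mid1)e^{\theta}+q_{si}(y_{si}\mid-1)e^{-\theta}}{2\cosh\theta}.
$$

Agents update independently given the previous state, so the chain rule gives

$$
\tilde\psi(y)=\prod_{s,i}\int Q_{si}\big(\theta_i(x_{T_1+s-1})\big)\,d\nu_{si}. \tag{4}
$$

Each factor is an average of a conditional density, and so can be estimated by the generalized look-ahead method. The *sequential look-ahead estimator* is

$$
\hat\psi(y):=\prod_{s,i}\ \frac1n\sum_{r=1}^nQ_{si}\big(\theta_i(X^{s,i,r}_{T_1+s-1})\big). \tag{5}
$$

The histories $X^{s,i,r}$ are independent. Each is generated by $n'$ steps of the random-scan Gibbs sampler for $\nu_{si}$. The sampler starts from the product distribution obtained by setting $J=0$ in (3).

Products of conditional estimates go back to Jerrum, Valiant and Vazirani (1986) and, in this form, to Chib (1995). The issue is to determine when $T_1$, $n$ and $n'$ can all be polynomial.

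### 3.1 Examples

First consider the ordinary look-ahead estimator $\phi_n=n^{-1}\sum_{t\le n}P(X_t,\cdot)$. Take $h=0$ and $J=\beta I$ with $\beta>0$, so that $\phi$ is uniform. Put $\tau=\tanh\beta$ and $B_t=\{y:\langle y,X_t\rangle\ge\tau d/2\}$. By Hoeffding's inequality, both $\phi(B_t)$ and $1-P(X_t,B_t)$ are at most $e^{-\tau^2d/8}$. Comparing the two densities on $\bigcup_tB_t$ gives

$$
\|\phi_n-\phi\|_1\ge2-2(n+1)e^{-\tau^2d/8}.
$$

Thus the error is nearly maximal until $n$ is exponential in $d$, however weak the interaction. This is the familiar covering obstruction of information theory (Han and Verdú, 1993).

As a second example, call a network *layered* if its agents are divided into layers $1,2,\dots$, and the input of each agent depends only on the preceding layer. Drawing the layers one after another defines a law $\pi$, the sigmoid belief network of Neal (1992).

Under (1), layer $l$ at date $t$ descends from layer $1$ at date $t-l+1$. Different layers at the same date therefore use disjoint sets of random draws. It follows that the chain is exactly stationary after as many steps as there are layers, and that

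$$
\phi(y)=\prod_l\pi\{\text{layer }l\text{ agrees with }y\}. \tag{6}
$$

In particular, the likelihood of the last layer is the ratio of the stationary probabilities of the networks with and without that layer.

## 4 Results

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Suppose that either*

- **(A)** $\ \|\,|J|\,\|\le1/2$, *or*
- **(B)** $\ 2\|J\|+\|J\|^2+C_0\,\delta(J)\le1-\gamma$ *for some $\gamma\in(0,1)$.*

*For each $\epsilon\in(0,1)$, one can choose $T_1,n,n'$ so that, for all intercepts, all observation densities and all $y$,*

$$
\mathbf P\{|\hat\psi(y)-\psi(y)|\le\epsilon\,\psi(y)\}\ge3/4,
$$

*at cost at most $C(d\ell/\epsilon)^{c}$. The exponent $c$ is absolute. The constant $C$ is absolute under (A) and depends only on $\gamma$ under (B).*

For any fixed $\beta<\sqrt2-1$, condition (B) holds with a fixed $\gamma$ whenever $\|J\|\le\beta$ and $\delta(J)$ is below a positive constant depending only on $\beta$. No lower bound on $\psi(y)$ or on the choice probabilities is needed.

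Theorem 4.1 also gives a global guarantee for $\phi$. Take the median of $8d+17$ independent copies of (5), drawing the random numbers of each copy once and using them for all $y$. By Hoeffding's inequality the median fails at a given $y$ with probability at most $e^{-d-2}$. Hence, with probability at least $3/4$, its relative error is at most $\epsilon$ at all $2^d$ states, and its $L_1$ error is at most $\epsilon$.

The next theorem shows that both constants are exact.

**Theorem 4.2.** *Fix $\delta>0$, and consider either of the following classes of networks:*

1. *$J\ge0$, $\|J\|\le\beta$ and $\delta(J)\le\delta$, for a fixed $\beta>1/2$;*
2. *$\|J\|\le\beta$ and $\delta(J)\le\delta$, for a fixed $\beta>\sqrt2-1$.*

*There is a $c>0$ such that, given a network in the class and a state $y$, it is NP-hard to approximate $\phi(y)$ within a factor $e^{cd}$. This remains true for layered networks whose depth, degrees and intercepts are bounded by constants depending only on $\beta$ and $\delta$.*

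Consequently, unless NP = RP, the class $\{\|\,|J|\,\|\le\beta\}$ admits a polynomial-time randomized approximation scheme for $\phi(y)$ if and only if $\beta\le1/2$. The hard chains can be sampled exactly in a bounded number of steps.

## 5 Discussion

The two constants have an informal explanation. Near balanced choices, a perturbation $(g_t)$ of the mean history has a cost proportional to

$$
\sum_t\big(\|g_t\|^2-2\langle g_t,Jg_{t-1}\rangle+\|Jg_{t-1}\|^2\big).
$$

The last term comes from the denominators in (1), and it makes each summand a square. Conditioning on a rare present state can force past agents to act against strong intercepts. This removes the last term and leaves a margin of $1-2\|J\|$.

With mixed signs, the last term can also do harm. Its diagonal is absent for binary variables, since $x_j^2=1$, and what remains can be as low as $-\|J\|^2\|g_{t-1}\|^2$. The margin is then $1-2\|J\|-\|J\|^2$. The observation that conditioning on the present can create a phase transition in the past is due to van Enter et al. (2002).

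It is useful to compare theorem 4.1 with what existing criteria give when applied to history laws. Dobrushin's criterion, in the form of Wu (2006), reaches $\|\,|J|\,\|<\sqrt2-1$. The signed criterion of Anari et al. (2024) requires a sufficiently small absolute constant. Condition (A) improves the first bound to the optimal one. Condition (B) removes its absolute values, which matters for dense networks. If the entries of $J$ are independent $N(0,\sigma^2/d)$, then $\|\,|J|\,\|$ is of order $\sqrt d$, while (B) holds with probability tending to one whenever $2\sigma<\sqrt2-1$.

If $J$ is symmetric, the chain is reversible and $\phi(x)\propto e^{\langle h,x\rangle}\prod_i\cosh\theta_i(x)$ (Peretto, 1984). The normalizing constant is the partition function of a bipartite Ising model, which satisfies Dobrushin's criterion when $\|\,|J|\,\|<1$. This is the comparison made in the introduction.

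The results have limits. Theorem 4.2 concerns specified states, and does not rule out small $L_1$ error above the thresholds. We do not determine the threshold in $\|J\|$ when strong links of both signs are allowed. The polynomial in theorem 4.1 has a high degree and large constants, and we make no claim about numerical performance.

## 6 Technical Appendix

For a function $F$ on $\{-1,1\}^A$, let $\partial_aF$ be half the difference between its values at $x_a=1$ and $x_a=-1$. Let $x^a$ be $x$ with coordinate $a$ reversed. Given a distribution $\nu$, let $\mathbf E_a$ denote conditional expectation given all coordinates other than $a$.

The first lemma is an instance of the method of Bakry and Émery (1985), in the discrete form of Boudou et al. (2006). We claim no priority for it, and give the short proof.

**Lemma 6.1.** *Let $\nu\propto e^H$ on $\{-1,1\}^A$, with $A$ finite. For $a\ne b$, let $K_{ab}=\partial_a\partial_bH$, let $\rho_{ab}=\rho_{ba}\le1$ be constants, and set*

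$$
M_{ab}(x):=(1-\rho_{ab})\tanh K_{ab}(x)-\rho_{ab}x_ax_b.
$$

*Suppose that $\gamma_a>0$ and that $\sum_{a\ne b}M_{ab}(x)g_ag_b\le\sum_a(1-\gamma_a)g_a^2$ for all $x$ and all $g\in\mathbb R^A$. Then, for every $F$,*

$$
\operatorname{Var}_\nu F\le\sum_a\gamma_a^{-1}\,\mathbf E(F-\mathbf E_aF)^2.
$$

*Proof.* Define

$$
\Delta_af(x):=\sqrt{\nu(x^a)/\nu(x)}\,\big(f(x^a)-f(x)\big),\qquad\Delta:=\sum_a\Delta_a.
$$

Then $\mathbf E_a\Delta_af=0$. The operator $\Delta$ is self-adjoint on $L_2(\nu)$, and its kernel consists of the constants.

Fix $a\ne b$ and all other coordinates. As functions of $(x_a,x_b)$,

$$
\sqrt{\nu(x^a)\nu(x^b)}\propto e^{-K_{ab}x_ax_b},\qquad
1+M_{ab}x_ax_b=(1-\rho_{ab})\frac{e^{K_{ab}x_ax_b}}{\cosh K_{ab}}.
$$

Their product is a nonnegative constant. Moreover,

$$
\sum_{x_a,x_b}\big(f(x^a)-f(x)\big)\big(f(x^b)-f(x)\big)=16(\partial_a\partial_bf)^2.
$$

It follows that $\mathbf E[(1+M_{ab}x_ax_b)\,\Delta_af\,\Delta_bf]\ge0$. Setting $g_a=x_a\Delta_af$ and summing over pairs gives

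$$
\mathbf E(\Delta f)^2\ge\mathbf E\Big[\sum_ag_a^2-\sum_{a\ne b}M_{ab}g_ag_b\Big]\ge\sum_a\gamma_a\mathbf E(\Delta_af)^2.
$$

Now choose $f$ with $\Delta f=F-\mathbf EF$. By the Cauchy–Schwarz inequality,

$$
\operatorname{Var}F=\sum_a\mathbf E[(F-\mathbf E_aF)\Delta_af]
\le\Big(\sum_a\gamma_a^{-1}\mathbf E(F-\mathbf E_aF)^2\Big)^{1/2}(\operatorname{Var}F)^{1/2}.\qquad\square
$$

### 6.1 Proof of theorem 4.1

Under either condition, $\|J\|\le1/2$. The main step is a variance inequality that holds uniformly over history laws.

**Lemma 6.2.** *Under (A) or (B), every history law with horizon $T\ge2$ satisfies*

$$
\operatorname{Var}F\le\sum_{t,i}\gamma_t^{-1}\,\mathbf E(F-\mathbf E_{(t,i)}F)^2. \tag{7}
$$

*Under (A), $\gamma_t\ge1/(8T^2)$ for all $t$, and $\gamma_{T-1}\ge1/10$. Under (B), $\gamma_t=\gamma$.*

*Proof.* We apply lemma 6.1 to the free coordinates, extending $g$ by zero to the others. The weights $w_{ti}$ do not contribute to $K$. By (1), there are only two kinds of nonzero entries.

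Between $(t,i)$ and $(t-1,j)$, the entry is $J_{ij}$. Between distinct agents $j,k$ at the same date $t<T$, the entry is $-R_{jk}$. Here, with $x=x_t$,

$$
R_{jk}:=\sum_iJ_{ij}J_{ik}D_{ijk},\qquad
D_{ijk}:=\mathbf E\operatorname{sech}^2\big(\theta_i(x)+J_{ij}(U-x_j)+J_{ik}(U'-x_k)\big), \tag{8}
$$

and $U,U'$ are independent and uniform on $[-1,1]$. This follows by integrating $(\log\cosh)''=\operatorname{sech}^2$ twice. Note that $0\le D_{ijk}\le1$. We use (8) to define the diagonal of the symmetric matrix $R$ as well.

*Case (A).* Take $\rho=0$. Since $\tanh u=\kappa u$ for some $\kappa\in[0,1]$, we can write

$$
\tanh J_{ij}=\kappa_{ij}J_{ij},\qquad\tanh R_{jk}=\sum_iJ_{ij}J_{ik}D'_{ijk},
$$

with all $\kappa_{ij}$ and $D'_{ijk}$ in $[0,1]$. Put $z_j=J_{ij}g_{t-1,j}$. The quadratic form of $M$ is then the sum, over $1\le t\le T$ and over $i$, of

$$
2g_{t,i}\sum_j\kappa_{ij}z_j-\sum_{j\ne k}D'_{ijk}z_jz_k.
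$$

For any $r\in(0,1]$, this expression is at most

$$
rg_{t,i}^2+\frac1r\sum_j\kappa_{ij}^2z_j^2+\sum_{j\ne k}\Big(\frac{\kappa_{ij}\kappa_{ik}}r-D'_{ijk}\Big)z_jz_k
\le rg_{t,i}^2+\frac1r\Big(\sum_j|z_j|\Big)^2.
$$

The last step uses the fact that each coefficient in parentheses lies in $[-1,1/r]$. Thus the interactions within a date are absorbed at no cost. Summing and using (A), the quadratic form is at most

$$
\sum_{t=1}^T\Big(r_t\|g_t\|^2+\frac1{4r_t}\|g_{t-1}\|^2\Big)
$$

for any choice of $r_t\in(0,1]$.

Let $u=1/(2T^2)$. Take $r_t=(1+tu)/2$ for $t<T$, and $r_T=3/4$. For $1\le t\le T-2$, the coefficient of $\|g_t\|^2$ is

$$
\frac{1+tu}2+\frac1{2(1+(t+1)u)}\le1-\frac u2+\frac{T^2u^2}2=1-\frac1{8T^2}.
$$

At $t=0$, $T-1$ and $T$, it is at most $1/2$, $9/16+1/3<9/10$ and $3/4$, respectively. This proves case (A).

*Case (B).* Write $\beta=\|J\|$ and $\delta=\delta(J)$. In this part, $C$ and the constants in $O(\cdot)$ are absolute.

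The matrix $(J_{ij}^2)$ has row and column sums at most $\beta^2$, and hence norm at most $\beta^2$. Since $|\tanh u-u|\le|u|^3/3$, the matrix $(\tanh J_{ij})$ has norm at most $\beta+C\delta$. Take $\rho=0$ between different dates. These pairs then contribute at most $(2\beta+C\delta)\sum_t\|g_t\|^2$.

Take $\rho=0$ within date $T$. Within each earlier date, take

$$
\rho_{jk}=2\sum_iJ_{ij}^2J_{ik}^2\le2\delta^2\beta^2\le1.
$$

It suffices to show that, for each such date and each $g\in\mathbb R^d$,

$$
\sum_{j\ne k}M_{jk}g_jg_k\le(\beta^2+C\delta)\|g\|^2. \tag{9}
$$

Define

$$
\xi_i=\sum_jJ_{ij}g_j,\qquad\zeta_i=\sum_jJ_{ij}^2x_jg_j,\qquad\bar\zeta_i=\sum_jJ_{ij}^2|g_j|.
$$

All three vectors have norm at most $\|g\|$. Fix $i$ and let $F(u)=\operatorname{sech}^2(\theta_i(x)+u)$. Its derivatives of order at most three are bounded by absolute constants, so

$$
F(u+u')=F(u)+F(u')-F(0)+F''(0)uu'+O\big(|uu'|(|u|+|u'|)\big).
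$$

Also $\mathbf EF(J_{ij}(U-x_j))=F(0)-F'(0)J_{ij}x_j+O(J_{ij}^2)$, with a remainder that does not involve $k$. Substituting into (8) gives

$$
\sum_{j,k}J_{ij}J_{ik}D_{ijk}g_jg_k
=F(0)\xi_i^2-2F'(0)\xi_i\zeta_i+F''(0)\zeta_i^2+O\big(\delta\bar\zeta_i(|\xi_i|+\bar\zeta_i)\big).
$$

Since $F''-(F')^2/F=-2F^2\ge-2$, the first three terms sum to at least $-2\zeta_i^2$. Summing over $i$, we obtain

$$
\|R\|\le C,\qquad-\langle g,Rg\rangle\le2\|\zeta\|^2+C\delta\|g\|^2. \tag{10}
$$

Let $S=J^\top\operatorname{diag}(\operatorname{sech}^2\theta_i(x))J$. Then $0\preceq S\preceq\beta^2I$. By (8), $|R_{jk}-S_{jk}|\le C\delta$ for all $j,k$. Our choice of $\rho$ gives $\sum_{j,k}\rho_{jk}x_jx_kg_jg_k=2\|\zeta\|^2$, which cancels the corresponding term in (10). After removing the diagonals, we get

$$
\sum_{j\ne k}(-R_{jk}-\rho_{jk}x_jx_k)g_jg_k\le\sum_j(S_{jj}+C\delta)g_j^2. \tag{11}
$$

The coefficient on the left differs from $M_{jk}$ by at most $e_{jk}:=|R_{jk}|^3/3+\rho_{jk}|R_{jk}|$. We bound the row sums of $e$.

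First, $\sum_k\rho_{jk}\le2\beta^4$, so $\sum_k\rho_{jk}^2\le C\delta^2$. By (10) and the Cauchy–Schwarz inequality, $\sum_k\rho_{jk}|R_{jk}|\le C\delta$.

Next, $S^2\preceq\beta^2S$ gives $\sum_{k\ne j}S_{jk}^2\le S_{jj}(\beta^2-S_{jj})$. Hence

$$
\frac13\sum_{k\ne j}|R_{jk}|^3
\le\frac43\beta^2S_{jj}(\beta^2-S_{jj})+C\delta\|R-S\|^2
\le\beta^2-S_{jj}+C\delta.
$$

Since $e$ is symmetric, $\sum_{j\ne k}e_{jk}|g_jg_k|\le\sum_j(\beta^2-S_{jj}+C\delta)g_j^2$. Adding this to (11) proves (9). Case (B) follows, with $C_0$ the sum of the two constants obtained. $\square$

The next lemma controls the burn-in in relative terms.

**Lemma 6.3.** *Let $T_0=\lceil\log_2(2d)\rceil$ under (A), and $T_0=\lceil\gamma^{-1}d\log^2(4d)\rceil$ under (B). If $T_1=T_0\lceil\log_2(3e^{2d}/\epsilon)\rceil$, then $|\tilde\psi(y)/\psi(y)-1|\le\epsilon/3$.*

*Proof.* Write $\operatorname{osc}f=\max f-\min f$. We first show that

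$$
\operatorname{osc}P^{T_0}f\le\tfrac12\operatorname{osc}f\quad\text{for all }f. \tag{12}
$$

Under (A), drive two copies of the chain by the same uniform variables. The vectors $p_t$ of disagreement probabilities satisfy $p_{t+1}\le|J|p_t$ entrywise. So the copies differ at date $t$ with probability at most $d2^{-t}$, which gives (12).

Under (B), let $x,x'$ differ only at agent $j$. Consider the history law with horizon $T=T_0$ in which $X_0$ is uniform on $\{x,x'\}$ and no later date is weighted. Let $\mathcal D=\sum_a(I-\mathbf E_a)$. By (7), its spectrum on mean-zero functions lies in $[\gamma,2dT]$.

Put $F=X_{0,j}$. Only equal or adjacent dates interact, so $\mathcal D^kF$ depends only on dates up to $k$. For $1\le k\le T$, it follows that

$$
\mathbf E[f(X_T)\,\mathcal D^kF]=\sum_a\mathbf E\big[(I-\mathbf E_a)f(X_T)\cdot(I-\mathbf E_a)\mathcal D^{k-1}F\big]=0.
$$

A rescaled Chebyshev polynomial $p$ of degree $T$ has $p(0)=1$ and $|p|\le2e^{-\sqrt{2\gamma T/d}}$ on $[\gamma,2dT]$. Therefore

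$$
|P^Tf(x)-P^Tf(x')|=2\big|\operatorname{Cov}(f(X_T),p(\mathcal D)F)\big|\le2e^{-\sqrt{2\gamma T/d}}\operatorname{osc}f.
$$

Changing at most $d$ coordinates in turn gives (12).

Now let $G(x)$ be the expectation in (2) given $X_0=x$. Then $\psi(y)=\int P^{T_1}G\,d\phi$ and $\tilde\psi(y)=P^{T_1}G(x_0)$. The logarithm of each factor in (1) is $2$-Lipschitz in $\theta_i$, and $\sum_i|\theta_i(x)-\theta_i(x')|\le d$ for all $x,x'$. Hence $\max G\le e^{2d}\min G\le e^{2d}\psi(y)$. Iterating (12) completes the proof. $\square$

Set $\gamma_*=1/10$ under (A), and $\gamma_*=\gamma$ under (B).

**Lemma 6.4.** *Under $\nu_{si}$, the variable $Z=Q_{si}(\theta_i(X_{T_1+s-1}))$ satisfies $\mathbf EZ^2\le B(\mathbf EZ)^2$, where $B:=2e^{4/\gamma_*}$.*

*Proof.* Let $\Theta=\theta_i(X_{T_1+s-1})$ and $\bar\Theta=\mathbf E\Theta$. Since $\Theta$ is affine in the state, tilting $\nu_{si}$ by $e^{u\Theta}$ gives another history law. By (7), $\Theta$ has variance at most $1/(4\gamma_*)$ under every such tilt. Integrating twice in $u$ gives

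$$
\mathbf Ee^{u(\Theta-\bar\Theta)}\le e^{u^2/(8\gamma_*)}.
$$

The function $\log Q_{si}$ is $2$-Lipschitz. Hence $\mathbf EZ^2\le2e^{2/\gamma_*}Q_{si}(\bar\Theta)^2$. By Jensen's inequality, $\mathbf EZ\ge e^{-1/\sqrt{\gamma_*}}Q_{si}(\bar\Theta)$. The claim follows. $\square$

To complete the proof of the theorem, take $T_1$ from lemma 6.3 and $n=\lceil150Bd\ell/\epsilon^2\rceil$. Suppose first that the histories in (5) are exact draws. By (4) and lemma 6.4, $\hat\psi/\tilde\psi$ has mean one and variance at most

$$
(1+B/n)^{d\ell}-1\le\epsilon^2/72.
$$

It is therefore within $\epsilon/3$ of one with probability at least $7/8$. On that event, $|\hat\psi/\psi-1|\le\epsilon$.

It remains to account for the Gibbs sampler. At horizon $T$, it updates one of $dT$ coordinates. Its transition operator is positive semidefinite, and by (7) its spectral gap is at least $\min_t\gamma_t/(dT)$.

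Setting $J=0$ changes $\log P(x,x')$ by at most $d$. So the starting law has density at most $e^{2dT}$ with respect to $\nu_{si}$. After $n'$ steps, the total variation error is at most

$$
\exp\{dT-n'\min_t\gamma_t/(dT)\}.
$$

Since $T\le T_1+\ell$, a polynomial $n'$ makes this at most $1/(8nd\ell)$. All $nd\ell$ histories can then be coupled to exact draws with failure probability at most $1/8$. Each Gibbs step has polynomial cost, and the theorem follows. $\square$

### 6.2 Proof of theorem 4.2

For a cubic graph $(V,E)$, let $\mathcal U$ be the least number of edges left uncut by a bipartition of $V$. There is an $\alpha>0$ such that approximating $\mathcal U$ within $\alpha|V|$ is NP-hard. This is the APX-hardness of maximum cut on cubic graphs (Alimonti and Kann, 2000).

We represent each vertex by a subsystem with two phases, following Sly (2010) and the mean-field construction of Galanis, Kalavasis and Kandiros (2024). Here the subsystem must arise from conditioning a directed network of small norm.

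*Step 1: the two phases.* Choose a rational $b<\min\{\beta,1\}$ above the relevant threshold. Set $\kappa=0$ for part 1, and $\kappa=b^2$ for part 2. In both cases $2b+\kappa>1$. Fix $L\ge2$ with $2b(L-1)/L+\kappa>1$. On $[-1,1]^L$, define

$$
f(m)=b\sum_{l<L}m_lm_{l+1}+\frac\kappa2\sum_lm_l^2-\sum_lI(m_l),
$$

where

$$
I(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}.
$$

**Lemma 6.5.** *The maximizers of $f$ are $\pm m^*$, where $m^*$ has strictly positive coordinates.*

*Proof.* By the choice of $L$, $f$ is positive at small nonzero constant vectors. On $[0,1]^L$, the substitution $m_l=\sqrt{s_l}$ makes $f$ strictly concave in $s$. So $f$ has a unique maximizer $m^*\ne0$ there. A zero coordinate adjacent to a positive one would have a positive partial derivative, so all coordinates are positive. Finally, $f(m)\le f(|m|)$. The inequality is strict if $|m|=m^*$ and the signs are not all equal. $\square$

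*Step 2: two devices.* We build a layered network with $L+2$ layers and prescribe the values of its last layer. Let $p$ be the $\pi$-probability of those values. By (6), $p$ is a ratio of two stationary probabilities. Fix a small rational $\eta\in(0,1/2)$.

The first device is a *field*. Given an agent $j$ in layer $l\le L+1$, attach $k$ directed paths leading from $j$ to the last layer. The paths consist of new agents with zero intercepts. Each has first link $\omega\in[0,\eta/\sqrt k]$, and all later links equal to $\eta$. Prescribe a common value $\sigma\in\{-1,1\}$ at their ends. Given $x_j$, this event has probability

$$
2^{-k}(1+\sigma\tau x_j)^k\ \propto\ e^{\lambda x_j},\qquad
\tau=\tanh\omega\,(\tanh\eta)^{L+1-l},\quad\lambda=\sigma k\operatorname{artanh}\tau.
$$

At $\omega=\eta/\sqrt k$, we have $|\lambda|\to\infty$ as $k\to\infty$. Hence the fields $\lambda$ attainable with rational $\omega$ form a symmetric dense subset of $\mathbb R$.

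All these links are nonnegative, and each new agent has one parent. If every agent receives at most one field, the new rows contribute at most $\eta^2\|z\|^2$ to $\|Jz\|^2$, however large the fields are.

The second device is a *twin* with input $\theta$. Fix a large integer $W$. A twin consists of two agents with the same input $\theta$ and with fields $\pm\lambda$, where $\lambda\ge W$. Summing over their values gives a factor proportional to

$$
1-\tanh^2\lambda\,\tanh^2\theta=\exp\{-\theta^2+O(\theta^4+\theta^2e^{-2W})\}\qquad(|\theta|\le1). \tag{13}
$$

*Step 3: the network.* Let $N$ be large, with $2N$ a perfect square. For each $v\in V$ and $1\le l\le L$, place a block of $N$ agents in layer $l$. Let $m_{v,l}$ be its mean, and put $m_{v,0}=0$. The links are as follows.

- Each agent in block $(v,l)$ has input $b\,m_{v,l-1}-W$. It receives a field within $e^{-2W}$ of $W-b\mathbf 1\{l<L\}$.
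- For each edge $uv$, layer $2$ contains $N$ twins with input $\eta(m_{u,1}+m_{v,1})$.
- For part 2 only, each unordered pair $j,j'$ in a block has a twin in the next layer, with input $b(x_j-x_{j'})/\sqrt{2N}$.

Agents with the same role receive identical fields.

To bound the norm, fix a vector $z$ and write $\bar z$ for its mean on a block. The links from that block to the next contribute at most $b^2N\bar z^2$ to $\|Jz\|^2$. Its pair twins contribute $b^2\sum_j(z_j-\bar z)^2$. These two amounts total at most $b^2\sum_jz_j^2$. The edge twins contribute $2N\eta^2\sum_{uv\in E}(\bar z_{u,1}+\bar z_{v,1})^2\le12\eta^2\|z\|^2$. Including the fields,

$$
\|J\|^2\le b^2+13\eta^2.
$$

Thus $\|J\|\le\beta$ and $\delta(J)\le\delta$ for small $\eta$ and large $N$. In part 1, $J\ge0$. The same statements hold after the last layer is deleted.

*Step 4: the value of $p$.* From here on, the constants in $O(\cdot)$ depend only on $L$. The log probability of a choice $x$ given input $\theta$ is $(x+1)\theta-\log(1+e^{2\theta})$. Summed over block $(v,l)$, this equals

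$$
N(m_{v,l}+1)(b\,m_{v,l-1}-W)+O(Ne^{-2W}).
$$

The fields cancel the terms that are linear in the block means, up to an error of the same order.

A block with mean $m$ has $N^2(1-m^2)/4$ disagreeing pairs. By (13), its pair twins add

$$
\tfrac12Nb^2(m^2-1)+O(1+Ne^{-2W})
$$

to the log weight, apart from a constant. Similarly, the twins of edge $uv$ add $-N\eta^2(m_{u,1}+m_{v,1})^2+O(N\eta^4+Ne^{-2W})$.

Each block has $N+1$ possible means. The number of its configurations with mean $m$ is $2^Ne^{-NI(m)+O(\log N)}$. Rounding a mean to an attainable value changes $NI$ by $O(\log N)$. Summing over all blocks therefore gives

$$
\log p=c_1|V|+N\max\Phi+O\big(N|V|(\eta^4+e^{-2W}+N^{-1}\log N)\big). \tag{14}
$$

Here $c_1$ does not depend on the graph, and

$$
\Phi(m):=\sum_{v\in V}f(m_v)-\eta^2\sum_{uv\in E}(m_{u,1}+m_{v,1})^2,\qquad m_v\in[-1,1]^L.
$$

We claim that, uniformly over cubic graphs, as $\eta\to0$,

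$$
\max\Phi=|V|f(m^*)-4\eta^2(m_1^*)^2\,\mathcal U+|V|\,o(\eta^2). \tag{15}
$$

For the lower bound, set $m_v=\pm m^*$ according to an optimal cut.

For the upper bound, let $r(m)$ be the distance from $m$ to $\{m^*,-m^*\}$, and round each $m_v$ to the nearer of these points. Each squared edge term changes by at most $4(r(m_u)+r(m_v))$. So the excess over the lower bound is at most

$$
|V|\max_m\{f(m)-f(m^*)+12\eta^2r(m)\}.
$$

By compactness and lemma 6.5, $r$ tends to zero along the maximizers of this expression as $\eta\to0$. The maximum is therefore $o(\eta^2)$, which proves (15).

*Step 5: conclusion.* Choose $\eta$ small, and then $W$ and $N$ large. Equations (14) and (15) then give

$$
\big|\log p-c_2|V|+c_3\,\mathcal U\big|\le\tfrac13\alpha c_3|V|,\qquad c_3:=4N\eta^2(m_1^*)^2>0,
$$

where $c_2$ does not depend on the graph.

All parameters of the construction are now fixed. The network has $d=O_{\beta,\delta}(|V|)$ agents, has bounded depth, degrees and intercepts, and can be written down in polynomial time. Approximating the two stationary probabilities within a factor $e^{cd}$ determines $\log p$ within $2cd$. For small enough $c$, and with fixed rational approximations to $c_2$ and $c_3$, this determines $\mathcal U$ within $\alpha|V|$. That problem is NP-hard. $\square$

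## References

1. Alimonti, P. and V. Kann (2000): "Some APX-Completeness Results for Cubic Graphs," *Theoretical Computer Science*, 237, 123–134.
2. Anari, N., V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong (2024): "Universality of Spectral Independence with Applications to Fast Mixing in Spin Glasses," *Proceedings of SODA*.
3. Bakry, D. and M. Émery (1985): "Diffusions hypercontractives," *Séminaire de Probabilités XIX*, 177–206.
4. Banerjee, S. and P. Lofgren (2015): "Fast Bidirectional Probability Estimation in Markov Models," arXiv:1507.05998.
5. Blume, L. E. (1993): "The Statistical Mechanics of Strategic Interaction," *Games and Economic Behavior*, 5, 387–424.
6. Boudou, A.-S., P. Caputo, P. Dai Pra and G. Posta (2006): "Spectral Gap Estimates for Interacting Particle Systems via a Bochner-Type Identity," *Journal of Functional Analysis*, 232, 222–258.
7. Braun, R. A., H. Li and J. Stachurski (2011): "Generalized Look-Ahead Methods for Computing Stationary Densities," ANU Working Papers in Economics and Econometrics, No. 558.
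8. Bressan, M., E. Peserico and L. Pretto (2018): "On Approximating the Stationary Distribution of Time-Reversible Markov Chains," arXiv:1801.00196.
9. Brock, W. A. and S. N. Durlauf (2001): "Discrete Choice with Social Interactions," *Review of Economic Studies*, 68, 235–260.
10. Chib, S. (1995): "Marginal Likelihood from the Gibbs Output," *Journal of the American Statistical Association*, 90, 1313–1321.
11. Cohen, M. B., J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu (2016): "Faster Algorithms for Computing the Stationary Distribution, Simulating Random Walks, and More," arXiv:1608.03270.
12. Dagum, P. and M. Luby (1993): "Approximating Probabilistic Inference in Bayesian Belief Networks is NP-Hard," *Artificial Intelligence*, 60, 141–153.
13. Eldan, R., F. Koehler and O. Zeitouni (2022): "A Spectral Condition for Spectral Gap: Fast Mixing in High-Temperature Ising Models," *Probability Theory and Related Fields*, 182, 1035–1051.
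14. van Enter, A. C. D., R. Fernández, F. den Hollander and F. Redig (2002): "Possible Loss and Recovery of Gibbsianness During the Stochastic Evolution of Gibbs Measures," *Communications in Mathematical Physics*, 226, 101–130.
15. Galanis, A., A. Kalavasis and A. V. Kandiros (2024): "On Sampling from Ising Models with Spectral Constraints," *Proceedings of APPROX/RANDOM*.
16. Gelfand, A. E. and A. F. M. Smith (1990): "Sampling-Based Approaches to Calculating Marginal Densities," *Journal of the American Statistical Association*, 85, 398–409.
17. Han, T. S. and S. Verdú (1993): "Approximation Theory of Output Statistics," *IEEE Transactions on Information Theory*, 39, 752–772.
18. Henderson, S. G. and P. W. Glynn (2001): "Computing Densities for Markov Chains via Simulation," *Mathematics of Operations Research*, 26, 375–400.
19. Jerrum, M. R., L. G. Valiant and V. V. Vazirani (1986): "Random Generation of Combinatorial Structures from a Uniform Distribution," *Theoretical Computer Science*, 43, 169–188.
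20. Lebowitz, J. L., C. Maes and E. R. Speer (1990): "Statistical Mechanics of Probabilistic Cellular Automata," *Journal of Statistical Physics*, 59, 117–170.
21. Little, W. A. (1974): "The Existence of Persistent States in the Brain," *Mathematical Biosciences*, 19, 101–120.
22. Neal, R. M. (1992): "Connectionist Learning of Belief Networks," *Artificial Intelligence*, 56, 71–113.
23. Peretto, P. (1984): "Collective Properties of Neural Networks: A Statistical Physics Approach," *Biological Cybernetics*, 50, 51–62.
24. Sly, A. (2010): "Computational Transition at the Uniqueness Threshold," *Proceedings of FOCS*, 287–296.
25. Weitz, D. (2006): "Counting Independent Sets up to the Tree Threshold," *Proceedings of STOC*, 140–149.
26. Wu, L. (2006): "Poincaré and Transportation Inequalities for Gibbs Measures under the Dobrushin Uniqueness Condition," *Annals of Probability*, 34, 1960–1989.
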